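# THE INTEGRATED MEAN SQUARED ERROR OF SPLINE AVERAGING WITH NEGATIVE WEIGHTS

Claude

*Autonomous unpublished manuscript*

This paper finds the best rate for the integrated mean squared error (IMSE) of an average of least-squares splines of order $k$ on equally spaced knots, when the weights are nonrandom, lie in $[-1,1]$, and sum to one. We assume a scalar regressor with a smooth positive density, and a smooth regression function whose $k$th derivative has no zeros. If boundary strips of width between $n^{-2/(6k+3)}$ and $n^{-1/(6k+3)}$ are left out of the integral, the best rate is $n^{-(6k+1)/(6k+3)}$, against $n^{-(2k+1)/(2k+2)}$ for nonnegative weights, both up to factors $n^{o(1)}$. The faster rate is attained by explicit weights built from the Möbius function. We also find the rate for all narrower strips and under any bound on the sum of the absolute weights.

## 1. INTRODUCTION

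Hansen (2015) approximates the IMSE of averaging series estimators under two restrictions: the models are nested, and the weights are nonnegative. Splines with $1,2,3,\ldots$ equally spaced intervals are not nested. We ask whether, for this family, the restriction on signs affects the rate of convergence.

It does, away from the boundary. Under the conditions summarized above and stated in Theorem 3, the best IMSE is $n^{-\rho+o(1)}$ with the following exponents $\rho$.

| | order $k$ | regressogram | cubic spline |
|---|---|---|---|
| best single model | $2k/(2k+1)$ | $2/3$ | $8/9$ |
| nonnegative weights | $(2k+1)/(2k+2)$ | $3/4$ | $9/10$ |
| signed weights | $(6k+1)/(6k+3)$ | $7/9$ | $25/27$ |

The first row is classical (Agarwal and Studden, 1980; Zhou, Shen, and Wolfe, 1998), and the second serves as a benchmark. Our contribution is the third row, including its lower bound, and the transition between the last two rows. The gain is arithmetic: the sign of the weight on a model depends on the prime factors of its number of intervals.

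For nested models, Peng and Yang (2022) show under their conditions that averaging improves on selection by at most a constant factor. A preliminary manuscript of Hansen (n.d.) finds that negative weights can lower the asymptotic IMSE of series averaging. Cui and Yang (2026) characterize when nonnegative averaging of non-nested models improves the order of the risk. Averaging over shifted or random partitions is known to reduce bias (Scott, 1985; Arlot and Genuer, 2014; Mourtada, Gaïffas, and Scornet, 2020), as is extrapolation across bandwidths (Schucany and Sommers, 1977). Our partitions are neither shifted nor random, and our weights cancel oscillations rather than a smooth bias term. The use of Möbius inversion on sums of Bernoulli functions and on Riemann sums goes back at least to Davenport (1937) and Lyness (1970).

## 2. AVERAGING SPLINE REGRESSIONS

Let $(y_i,z_i)$, $i=1,\ldots,n$, be iid, where $z_i\in[0,1]$ has density $f$. Write $y_i=g(z_i)+e_i$ with $\mathbb E(e_i\mid z_i)=0$, and set $\sigma^2(z)=\mathbb E(e_i^2\mid z_i=z)$. Fix $k\ge1$ and put $G=g^{(k)}$.

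Let $\mathcal S_m$ be the splines of order $k$ (degree $k-1$) on $[0,1]$ with simple knots $j/m$. If $N$ is the cardinal B-spline supported on $[0,k]$, a basis is $N_{mj}(z)=N(mz-j)$, $1-k\le j\le m-1$. Let $x_m(z)$ be the vector with entries $\sqrt m\,N_{mj}(z)$, and set
$$Q_m=\mathbb E\,x_m(z_i)x_m(z_i)',\qquad \widehat Q_m=\frac1n\sum_{i=1}^nx_m(z_i)x_m(z_i)'.$$
Since $\widehat Q_m$ can be singular, we let $\widehat g_m$ be the least-squares fit in $\mathcal S_m$ if $\lambda_{\min}(\widehat Q_m)\ge1/n$, and zero otherwise.

The weights range over
$$\mathcal W_n=\Big\{w\in[-1,1]^{M_n}:\ \sum_mw_m=1\Big\}.$$
For $\mathcal Z_n=[\delta_n,1-\delta_n]$ define
$$IMSE_n(w)=\int_{\mathcal Z_n}\mathbb E\Big(\sum_{m=1}^{M_n}w_m\widehat g_m(z)-g(z)\Big)^2f(z)\,dz. \tag{1}$$
The choice $\delta_n=0$ gives the usual IMSE.

**Assumption 1.**

1. $f$ is strictly positive and $k$ times continuously differentiable on $[0,1]$.
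2. $g$ is $2k$ times continuously differentiable on $[0,1]$.
3. $0<\underline\sigma^2\le\sigma^2(z)\le\overline\sigma^2<\infty$.
4. $M_n\ge4n^{1/(2k+1)}$ and $M_n^2\log n/n\to0$.
5. $0\le\delta_n\le1/5$.

Assumption 1.4 asks that the candidates reach a multiple of the classical number of knots. Its upper limit is slightly weaker than the growth condition for splines in Hansen (2015).

The $L^2(f)$ projection $P_m$ onto $\mathcal S_m$ has kernel $P_m(x,y)=x_m(x)'Q_m^{-1}x_m(y)$. Set $r_m=g-P_mg$, $T=\sum_mw_mP_m$, and
$$B(w)^2=\int_{\mathcal Z_n}\Big(\sum_mw_mr_m\Big)^2f,\qquad V(w)=\int_{\mathcal Z_n}\int_0^1T(x,y)^2f(y)f(x)\,dy\,dx.$$
Our approximation to (1) is
$$I_n(w)=B(w)^2+\frac1n\int_{\mathcal Z_n}\int_0^1T(x,y)^2\sigma^2(y)f(y)f(x)\,dy\,dx. \tag{2}$$
It is within constant factors of $B(w)^2+V(w)/n$. For nested spaces and $\delta_n=0$, it reduces to equation (19) of Hansen (2015).

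With signed weights, large terms might cancel in $T$ and leave large approximation errors behind. Our first result limits this. Let
$$A(w)=\max_{j\ge0}\sum_{2^j\le m<2^{j+1}}|w_m|.$$

**LEMMA 1.** *Under Assumption 1, $A(w)^2\le C(V(w)+1)$ for all $w\in\mathcal W_n$, where $C$ does not depend on $n$.*

**THEOREM 1.** *Under Assumption 1, for each $\eta>0$ there is a $C_\eta<\infty$ such that, for large $n$ and all $w\in\mathcal W_n$,*
$$\big|IMSE_n(w)^{1/2}-I_n(w)^{1/2}\big|\le\eta I_n(w)^{1/2}+C_\eta n^{-1/2}.$$

Thus $IMSE_n(w)/I_n(w)\to1$ uniformly on any set of weights where $nI_n(w)\to\infty$ uniformly.

## 3. MÖBIUS WEIGHTS

Fix a smooth $\omega\ge0$ supported in $(1,2)$ with integral one, and let $\mu$ be the Möbius function. For integers $M,H\ge1$ define
$$\widetilde w_m=\sum_{j\mid m}\mu(j)\sum_{1\le a\le H/j}\frac1{aM}\,\omega\Big(\frac m{ajM}\Big),\qquad w^{M,H}=\frac{\widetilde w}{\sum_m\widetilde w_m}. \tag{3}$$
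These weights vanish unless $M<m<2HM$, and they do not depend on $g$, $f$, or $\sigma^2$. For $H=1$ they are nonnegative. For $H=2$ a correction is added on $2M<m<4M$, positive for odd $m$ and negative for even $m$.

**THEOREM 2.** *Let Assumption 1 hold, with $M\to\infty$, $1\le H\le M$, and $2HM\le M_n$. For any $\varepsilon,\nu>0$ and large $n$, we have $w^{M,H}\in\mathcal W_n$, $\sum_m|w_m^{M,H}|\le CH(1+\log H)$, and*
$$IMSE_n(w^{M,H})\le Cn^\varepsilon\left\{\frac{M+H^2}n+\frac1{M^{4k}}+\frac{(HM)^{1-2k}}{M^2}+\frac{(1+M\delta_n)^{-\nu}}{M^{2k+1}}\right\}. \tag{4}$$
*If $G$ vanishes near $0$ and near $1$, then $\delta_n$ can be replaced by $1$ on the right of (4).*

A heuristic explains the bound. Beside each fraction $a/h$ is an interval of length $1/(hM)$ containing no knot of any model with $m\le M$. An average of these models is a polynomial there, and incurs squared bias of order $(hM)^{-2k-1}$. Signed weights on finer models remove this bias at a variance cost of about $1/n$ per fraction. That is worthwhile when $hM\le X=n^{1/(2k+1)}$, which covers about $(X/M)^2$ fractions. The total cost $\{M+(X/M)^2\}/n$ is smallest at $M\asymp X^{2/3}$.

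## 4. THE OPTIMAL RATE

For $\Gamma_n\in[1,\infty]$ let $\mathcal W_n(\Gamma_n)=\{w\in\mathcal W_n:\sum_m|w_m|\le\Gamma_n\}$. The case $\Gamma_n=1$ is the unit simplex. Define
$$D_n=\max\left\{n^{2/(6k+3)},\ \big(n\Gamma_n^{1-2k}\big)^{1/(2k+2)},\ \min\big(n^{1/(2k+2)},\delta_n^{-1}\big)\right\}. \tag{5}$$

**Assumption 2.**

1. $G$ has no zeros in $[0,1]$.
2. $\delta_n\le n^{-1/(6k+3)}$.

For regressograms, Assumption 2.1 says that $g'$ is bounded away from zero. Assumption 2 is needed only for the lower bound.

**THEOREM 3.** *Under Assumption 1, for each $\varepsilon>0$ and large $n$,*
$$\inf_{w\in\mathcal W_n(\Gamma_n)}IMSE_n(w)\le n^\varepsilon\,\frac{D_n}n, \tag{6}$$
*and the bound is met by weights of the form (3). Under Assumptions 1 and 2, there is a $c>0$ such that for large $n$,*
$$\inf_{w\in\mathcal W_n(\Gamma_n)}IMSE_n(w)\ge\frac c{(\log n)^6}\,\frac{D_n}n. \tag{7}$$

**Remark 1.** For $n^{-2/(6k+3)}\le\delta_n\le n^{-1/(6k+3)}$, the choices $\Gamma_n=1$ and $\Gamma_n=\infty$ give the last two rows of the table. The full gain requires $\sum_m|w_m|\ge n^{1/(6k+3)-o(1)}$. Weights with a bounded absolute sum do not improve the exponent.

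**Remark 2.** If $\delta_n=0$, then $D_n=n^{1/(2k+2)}$ for every $\Gamma_n$. Under Assumption 2.1, negative weights therefore cannot improve the exponent of the untrimmed IMSE.

The obstruction in Remark 2 lies at the endpoints. When it is absent, negative weights improve the ordinary IMSE.

**THEOREM 4.** *Let Assumption 1 hold with $\delta_n=0$. Suppose that $G$ vanishes near $0$ and near $1$, but not identically. For $M=\lceil n^{2/(6k+3)}\rceil$, $H=\lceil n^{1/(6k+3)}\rceil$, any $\varepsilon>0$, and large $n$,*
$$IMSE_n(w^{M,H})\le n^{-(6k+1)/(6k+3)+\varepsilon},\qquad \inf_{w\in\mathcal W_n(1)}IMSE_n(w)\ge cn^{-(2k+1)/(2k+2)}.$$

**Remark 3.** We do not prove (7) for a fixed $\delta_n=\delta>0$, when $G$ has zeros, or for data-dependent weights. The theorems describe the best fixed-weight average of a given family. Splines of higher order can do better under the same smoothness.

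## 5. PROOFS

Constants $C,c>0$ do not depend on $n$, $m$, or $w$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2(f)$, and $\|\cdot\|_2$ for Lebesgue and Euclidean norms. Set $\mathsf e(x)=\exp(2\pi\mathrm ix)$ and $\hat u(\xi)=\int u(x)\mathsf e(-\xi x)\,dx$. We often drop the argument of $A,B,V,I_n$.

Let $\Pi_m$ be the Lebesgue $L^2(\mathbb R)$ projection onto the closed span of $N_{mj}$, $j\in\mathbb Z$. On each knot interval, the $k$ nonzero B-splines are a basis for the polynomials of degree below $k$. Hence $Q_m$, and the corresponding Gram matrices on the line and half-line, are banded with spectrum in $[c,C]$. By Demko, Moss, and Smith (1984), the inverse of such a matrix, finite or infinite, has entries bounded by $Ce^{-c|i-j|}$. In particular,
$$|P_m(x,y)|+|\Pi_m(x,y)|\le Cm\,e^{-cm|x-y|}. \tag{8}$$

We need three auxiliary lemmas. Let $b_l(x)=-\sum_{j\ne0}(2\pi\mathrm ij)^{-l}\mathsf e(jx)$ be the periodic Bernoulli functions. Thus $b_1(x)=\{x\}-1/2$ and, off the integers, $b_l'=b_{l-1}$ with $b_0=1$. Define
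$$\mathcal R_mg(z)=\sum_{i=0}^{k-1}\binom{-k}i\,m^{-k-i}g^{(k+i)}(z)\,b_{k+i}(mz).$$
Its first term is the familiar spline bias (Barrow and Smith, 1978; Zhou et al., 1998).

**LEMMA 2.** *Under Assumption 1,*
$$|r_m(z)-\mathcal R_mg(z)|\le Cm^{-2k}+Cm^{-k}e^{-cm\min(z,1-z)}. \tag{9}$$
*The last term can be dropped if $G$ vanishes near both endpoints. Moreover, there are constants $\kappa_j=O(e^{-cj})$ such that the jump of $(P_mg)^{(k-1)}$ at $j/m$, $0<j<m$, is*
$$J_{mj}=m^{-1}G(j/m)\big(1+\kappa_{\min(j,m-j)}\big)+O(m^{-2}). \tag{10}$$

**Proof of Lemma 2.** Let $q$ be a polynomial of degree below $2k$. Between knots, Leibniz's rule and the identity $\sum_{i+l=t}\binom{-k}i\binom kl=1(t=0)$ give $(\mathcal R_mq)^{(k)}=q^{(k)}$. For $k\ge2$, $\mathcal R_mq$ also has $k-2$ continuous derivatives. Hence $q-\mathcal R_mq\in\mathcal S_m$.

Now write
$$r_m-\mathcal R_mg=(I-P_m)(g-\mathcal R_mg)-P_m\mathcal R_mg.$$
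If $q$ is the Taylor polynomial of $g$ at $z$ of degree $2k-1$, then $g-\mathcal R_mg$ differs at $x$ from the spline $q-\mathcal R_mq$ by at most $C(|x-z|+1/m)^{2k}$. By (8), the first term on the right is $O(m^{-2k})$ at $z$.

For the second term, $\hat N$ vanishes to order $k$ at the nonzero integers. Therefore $\int N(x)x^tb_l(x)\,dx=0$ for $0\le t<k$ and $l\ge1$. Expanding $g^{(k+i)}f$ to degree $k-i-1$ gives $\langle N_{mj},\mathcal R_mg\rangle=O(m^{-2k-1})$ for $0\le j\le m-k$. The remaining inner products are $O(m^{-k-1})$, and they are zero for large $m$ if $G$ vanishes near the endpoints. The decay of $Q_m^{-1}$ yields (9).

For (10), let $\beta$ be the square-integrable spline on $[0,\infty)$ with integer knots such that $\varrho=b_k-\beta$ is orthogonal on $[0,\infty)$ to every $N(\cdot-j)$. At most $k-1$ of these B-splines have nonzero inner product with $b_k$, so the coefficients of $\beta$ decay exponentially. Let $\kappa_j$ be the jump of $\beta^{(k-1)}$ at $j$.

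Repeat the argument above with $\varrho_m(x)=m^{-k}G(x)\varrho(mx)$ in place of $\mathcal R_mg$. If $q$ is the Taylor polynomial of degree $k$ at $z$, then $s=q-m^{-k}G(z)\varrho(m\,\cdot)$ belongs to $\mathcal S_m$, and
$$|(g-\varrho_m-s)(x)|\le C(|x-z|+1/m)^{k+1}.$$
Also $\langle N_{mj},\varrho_m\rangle$ is $O(m^{-k-2})$ for all $j\le m-k$, and $O(m^{-k-1})$ otherwise. It follows that $r_m-\varrho_m=O(m^{-k-1})$ on $[0,3/4]$.

Take $z=j/m\le1/2$. On the two adjacent knot intervals, $P_mg-s=O(m^{-k-1})$. By the equivalence of norms for polynomials, the jumps of the $(k-1)$th derivatives of $P_mg$ and $s$ differ by $O(m^{-2})$. The jump for $s$ is $m^{-1}G(z)(1+\kappa_j)$. Reflection covers $j>m/2$. ∎

Let $\widetilde P_m(x,y)=f(x)^{1/2}P_m(x,y)f(y)^{1/2}$, extended by zero outside $[0,1]^2$. This is the kernel of the Lebesgue projection onto $f^{1/2}\mathcal S_m$.

**LEMMA 3.** *Under Assumption 1,*
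$$\int_{1/5}^{4/5}\!\int_{\mathbb R}(\widetilde P_m-\Pi_m)^2\,dy\,dx\le\frac Cm,\qquad \int_0^1\!\int_{\mathbb R}(\widetilde P_m-\Pi_m)^2\,dy\,dx\le C\log(2m). \tag{11}$$

**Proof of Lemma 3.** For $v=\sum_jd_jN_{mj}\in\mathcal S_m$, put $v^\pm=\sum_jd_jf(t_j)^{\pm1/2}N_{mj}$, where $t_j\in[0,1]$ lies in the support of $N_{mj}$. On $[0,1]$ we have $\|f^{\pm1/2}v-v^\pm\|_2\le C\|v\|_2/m$.

Let $u$ be supported in $[\eta,1-\eta]$ with $\|u\|_2=1$. Set $s=\Pi_mu$ and $\epsilon=1/m+e^{-cm\eta}$. By (8), the norm of $s$ outside $[0,1]$ is at most $C\epsilon$. On $[0,1]$, $s$ is within $C/m$ of $f^{1/2}s^-$. Thus $\|\widetilde P_ms-s\|_2\le C\epsilon$.

Since $u-s$ is orthogonal on $\mathbb R$ to $v^+$, we also have $|\int_0^1(u-s)f^{1/2}v|\le C\epsilon\|v\|_2$ for all $v\in\mathcal S_m$. Thus $\|\widetilde P_m(u-s)\|_2\le C\epsilon$.

Consequently $\widetilde P_m-\Pi_m$, acting on $L^2[\eta,1-\eta]$, has norm at most $C\epsilon$. Its rank is at most $2(m+k-1)$, so its squared Hilbert–Schmidt norm is at most $Cm\epsilon^2$. Both kernels are symmetric. Taking $\eta=1/5$ gives the first bound. For the second, take $\eta=C\log(2m)/m$; by (8) the omitted strips contribute at most $Cm\eta$. ∎

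Next define
$$p(t)=\Big(\sum_{j\in\mathbb Z}(t+j)^{-2k}\Big)^{-1}=\sum_{l\in\mathbb Z}c_l\,\mathsf e(lt),\qquad \theta(t)=\frac{p(t)}{t^{2k}},\qquad \gamma_l=c_ll^{2k}.$$
The function $p$ is even, periodic, and real analytic. Hence $\gamma_l$ decays exponentially, and $|\theta(t)|+|\theta'(t)|\le C(1+|t|)^{-2}$. The sum defining $1/p$ is strictly convex on $(0,1)$ and symmetric about $1/2$. So $p$ increases on $(0,1/2)$, which gives $\gamma_1<0$. Finally, $p^{(2k)}(0)=(2k)!$ gives $\sum_{l\ge1}\gamma_l\ne0$.

The range of $\Pi_m$ consists of the $s\in L^2(\mathbb R)$ for which $\xi^k\hat s(\xi)$ has period $m$. Projecting separately on each coset $\xi+m\mathbb Z$ gives
$$\Pi_m(x,y)=\sum_{d\in m\mathbb Z}\mathsf e(dx)\int\pi_m(\xi,d)\,\mathsf e(\xi(x-y))\,d\xi,\qquad \pi_m(\xi,d)=\frac{m^{2k}p(\xi/m)}{\xi^k(\xi+d)^k}. \tag{12}$$

Call a smooth function $\Phi$ on $(0,\infty)$ *admissible* if it vanishes on $(0,1/2]$, has a finite limit $\Phi(\infty)$, and $\Phi-\Phi(\infty)$ and all its derivatives decay faster than any power. Set
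$$\Phi^*(s)=\sum_{l\ge1}\gamma_l\Phi(s/l),\qquad [\alpha]_m=\frac1m\sum_j\alpha(j/m)=\sum_j\hat\alpha(jm),$$
$$V^\circ=\int_{1/5}^{4/5}\!\int_{\mathbb R}\Big(\sum_mw_m\Pi_m(x,y)\Big)^2dy\,dx.$$

**LEMMA 4.** *If $\Phi$ is admissible, $\alpha$ is smooth and supported in $[1/5,4/5]$, and $Y\ge1$, then*
$$\Big|\sum_mw_m\Phi^*(m/Y)[\alpha]_m\Big|\le C_\Phi\Big(\frac{V^\circ}Y\Big)^{1/2}\sum_{i=0}^kY^{-i}\|\alpha^{(i)}\|_2. \tag{13}$$

**Proof of Lemma 4.** By (12), in the sense of distributions,
$$\partial_x^k\partial_y^k\Pi_m=(2\pi)^{2k}m^{2k-1}\sum_{j,l}c_l\,\delta_{(j/m,\,(j+l)/m)},$$
where the $\delta$'s are point masses. Let $\Psi(t)=t^{2k}\Phi(1/t)$ for $t>0$, and $\Psi(t)=0$ otherwise. This function has compact support and $2k$ square-integrable derivatives. Set $\Xi(x,y)=\alpha(x)Y^{-2k}\Psi(Y(y-x))$. Mollifying $\Psi$ and passing to the limit gives
$$\iint\Pi_m\,\partial_x^k\partial_y^k\Xi=(2\pi)^{2k}\Phi^*(m/Y)[\alpha]_m.$$
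By Leibniz's rule, $\|\partial_x^k\partial_y^k\Xi\|_2\le C_\Phi Y^{-1/2}\sum_{i\le k}Y^{-i}\|\alpha^{(i)}\|_2$. Sum over $m$ and apply the Cauchy–Schwarz inequality. ∎

**Proof of Lemma 1.** Fix a smooth $\chi_0$ supported in $[1/5,4/5]$ with $\sum_j\chi_0(x+j/2)=1$. Then $\hat\chi_0(0)=1/2$, and $\hat\chi_0$ vanishes at the other even integers. Let $\phi$ be smooth, supported in $(0.9,1.2)$, and equal to one on $[1,1.1]$. Take
$$\Phi(s)=\gamma_1^{-1}\phi(s)-\gamma_2\gamma_1^{-2}\phi(s/2).$$
Then $\Phi^*=\phi$ on $(0,2.7]$, and $\Phi^*$ decays exponentially.

Let $w_{(Y)}$ be the restriction of $w$ to $Y\le m\le1.1Y$, and put
$$\alpha(x)=\chi_0(x)\sum_{Y\le\ell\le1.1Y}w_\ell\cos(4\pi\ell x).$$
Then $\|\alpha^{(i)}\|_2\le CY^i\|w_{(Y)}\|_2$. If $\Phi^*(m/Y)\ne0$, either $0.9Y<m<1.2Y$ or $m>2.7Y$. In the first case, the terms $j=\pm2$ of $[\alpha]_m=\sum_j\hat\alpha(jm)$ sum to exactly $w_m1(Y\le m\le1.1Y)/2$. In all other terms, in either case, $jm$ is at distance at least $c(Y+|j|m)$ from the frequencies $\pm2\ell$. Those terms sum to $O(Y^{-3}\|w_{(Y)}\|_2)$.

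Since $|w_m|\le1$, (13) gives
$$\|w_{(Y)}\|_2\le C(V^\circ/Y)^{1/2}+CY^{-2}.$$
Eight such ranges cover a dyadic block, so $A^2\le C(V^\circ+1)$ by the Cauchy–Schwarz inequality.

For any $m_0\ge1$,
$$\sum_m|w_m|m^{-1/2}\le m_0+CAm_0^{-1/2}. \tag{14}$$
By (11), $(V^\circ)^{1/2}\le V^{1/2}+Cm_0+CAm_0^{-1/2}$. Choosing $m_0$ to be a large constant, we obtain
$$A^2+V^\circ\le C(V+1). \tag{15}$$
∎

**Proof of Theorem 1.** The treatment of the random design follows Cohen, Davenport, and Leviatan (2013) and Belloni et al. (2015). Write
$$\widehat g_m-g=-r_m+U_m+\Delta_m,\qquad U_m(z)=\frac1n\sum_iP_m(z,z_i)e_i.$$
The integrated mean square of $\sum_mw_m(U_m-r_m)$ over $\mathcal Z_n$ is exactly $I_n(w)$.

Put $\tilde x_i=Q_m^{-1/2}x_m(z_i)$, so that $\|\tilde x_i\|_2^2\le Cm$, and let $\widetilde Q=n^{-1}\sum_i\tilde x_i\tilde x_i'$. The matrix Bernstein inequality (Tropp, 2012) gives, in spectral norm and for $t\le1$,
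$$\mathbb P(\|\widetilde Q-I\|>t)\le2(m+k-1)e^{-cnt^2/m}.$$
Hence $\|\widetilde Q-I\|\le C(m\log n/n)^{1/2}\le1/2$ outside an event of probability at most $n^{-10}$ that depends only on the regressors.

When this bound holds, the orthonormal coordinates of $\Delta_m$ are
$$(\widetilde Q^{-1}-I)\frac1n\sum_i\tilde x_ie_i+\widetilde Q^{-1}\frac1n\sum_i\tilde x_ir_m(z_i).$$
Both averages have mean zero. Their second moments are at most $Cm/n$ and $Cm^{1-2k}/n$, the latter by (9). On the exceptional event, the eigenvalue cutoff gives $\|\widehat g_m\|^2\le C\sum_iy_i^2$, so $\mathbb E(\|\Delta_m\|^2\mid z_1,\ldots,z_n)\le Cn$. Therefore
$$(\mathbb E\|\Delta_m\|^2)^{1/2}\le Cn^{-1/2}\big\{m(\log n/n)^{1/2}+m^{-1/2}\big\}.$$
Minkowski's inequality and (14) now give
$$|IMSE_n^{1/2}-I_n^{1/2}|\le Cn^{-1/2}\Big\{m_0+A\big(m_0^{-1/2}+M_n(\log n/n)^{1/2}\big)\Big\}.$$
By Lemma 1, $A^2\le C(nI_n+1)$. Take $m_0$ large and use Assumption 1.4. ∎

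**Proof of Theorem 2.** Let $\tau(m)$ be the number of divisors of $m$, so that $\tau(m)\le C_\varepsilon m^\varepsilon$ for every $\varepsilon>0$. We write $\lesssim$ for an inequality up to a factor $C_\varepsilon n^\varepsilon$ with $\varepsilon$ arbitrary.

*The weights.* Let $U(x)=\sum_{a\ge1}a^{-1}\omega(x/a)$. This function vanishes for $x\le1$ and satisfies $|U^{(t)}(x)|\le C_tx^{-t}$ for $t\ge0$. Thus $|\widetilde w_m|\le C\tau(m)/M$. For any function $F$,
$$\sum_m\widetilde w_mF(m)=\sum_{aj\le H}\mu(j)\,\frac1{aM}\sum_t\omega\Big(\frac t{aM}\Big)F(jt). \tag{16}$$
For $F=1$, each inner Riemann sum equals $1+O((aM)^{-2})$. Since $\sum_{aj\le H}\mu(j)=1$, we have $\sum_m\widetilde w_m\to1$. Counting the pairs $(a,j)$ gives $\sum_m|\widetilde w_m|\le CH(1+\log H)$. Since $m<2M^2$ on the support, $w^{M,H}\in\mathcal W_n$ for large $n$. By Theorem 1 it suffices to bound $B$ and $V$ at $\widetilde w$.

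*Bias.* Let $u_d=\sum_{m\mid d}\widetilde w_m$. Then $|u_d|\le C\tau(d)^2/M$, and
$$u_d=\sum_{a\le H}\sum_{t\mid d}\frac1{aM}\,\omega\Big(\frac t{aM}\Big)\sum_{j\mid(d/t),\ j\le H/a}\mu(j).$$
Suppose $d\le HM$. A nonzero term has $t>aM$, so $d/t<H/a$ and the restriction on $j$ is void. The inner sum is then $1(t=d)$, and
$$u_d=M^{-1}U(d/M)\qquad(d\le HM). \tag{17}$$

The function $\sum_m\widetilde w_m\mathcal R_mg$ is a combination, with bounded coefficient functions, of
$$\sum_m\widetilde w_mm^{-l}b_l(mz)=-\sum_{d\ne0}\frac{u_{|d|}}{(2\pi\mathrm id)^l}\,\mathsf e(dz),\qquad k\le l<2k.$$
By (17) and Parseval's identity, replacing $u_d$ by $M^{-1}U(d/M)$ causes an error with squared norm $\lesssim M^{-2}(HM)^{1-2k}$.

After this replacement, the $t$th differences of the Fourier coefficients are $O(M^{-1}|d|^{-k-t})$ and vanish for $|d|<M-t$. Multiplying the series by $(1-\mathsf e(z))^t$ therefore gives a function with squared norm at most $C_tM^{-2k-1-2t}$. As $|1-\mathsf e(z)|\ge4\delta_n$ on $\mathcal Z_n$, the series has squared norm at most $CM^{-2k-1}(1+M\delta_n)^{-\nu}$ there.

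By (9), the remainder $\sum_m\widetilde w_m(r_m-\mathcal R_mg)$ has norm $\lesssim M^{-2k}+M^{-k-1/2}e^{-cM\delta_n}$ on $\mathcal Z_n$. This gives the last three terms of (4). If $G$ vanishes near the endpoints, every $\mathcal R_mg$ is supported in a fixed interior interval and the boundary term in (9) is absent. We may then replace $\delta_n$ by $1$.

*Variance.* By (12),
$$\int_0^1\!\int_{\mathbb R}\Big(\sum_m\widetilde w_m\Pi_m\Big)^2=\sum_{d\in\mathbb Z}\int\Big|\sum_{m\mid d}\widetilde w_m\pi_m(\xi,d)\Big|^2d\xi.$$
For $j\ne0$,
$$\int\pi_m(\xi,jm)^2\,d\xi=m\int\theta(t)\theta(t+j)\,dt\le Cm/j^2.$$
By the Cauchy–Schwarz inequality and $\tau(jm)\le\tau(j)\tau(m)$, the terms with $d\ne0$ sum to at most $C\sum_mm\tau(m)\widetilde w_m^2\lesssim H^2$.

For $d=0$, use (16) with $F(m)=\theta(\xi/m)$. The $(a,j)$ term is a Riemann sum with mesh $1/(aM)$ for
$$\int\omega(s)\,\theta\Big(\frac\xi{ajMs}\Big)\,ds.$$
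This integral depends only on $aj$, so the Möbius factors cancel all the integrals except the one with $aj=1$. That one has $L^2(d\xi)$ norm $O(M^{1/2})$. The integrand has total variation at most $C(1+|\xi|/(ajM))^{-1}$. The Riemann errors thus have total $L^2(d\xi)$ norm at most
$$C\sum_{aj\le H}\frac{(ajM)^{1/2}}{aM}\le CH^{3/2}M^{-1/2}\le CH.$$
Finally, by (11), replacing $\Pi_m$ by $\widetilde P_m$ changes the norm by at most $C\sum_m|\widetilde w_m|(\log2m)^{1/2}\lesssim H$. Hence $V\lesssim M+H^2$. ∎

**Proof of Theorem 3.** *Upper bound.* For small $\varepsilon>0$ set
$$M=\lceil n^\varepsilon D_n\rceil,\qquad H=\big\lceil(n/M^{2k+2})^{1/(2k-1)}\big\rceil.$$
Since $n^{2/(6k+3)}\le D_n\le n^{1/(2k+2)}$, we have $H\le\lceil M^{1/2}\rceil$ and $2HM\le4n^{1/(2k+1)}$. If $H=1$, the weights are nonnegative. Otherwise the second term in (5) gives $H\le2\Gamma_nn^{-\varepsilon}$. In both cases $w^{M,H}\in\mathcal W_n(\Gamma_n)$ for large $n$.

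The first three terms in braces in (4) are $O(M/n)$. For the second we use $M^{4k+1}\ge n$, and for the third the definition of $H$. If $\delta_n\le n^{-1/(2k+2)}$, then $M^{2k+2}\ge n$ and the fourth term is at most $M/n$. Otherwise $M\delta_n\ge n^\varepsilon$, and the same bound holds for large $\nu$. As $\varepsilon$ is arbitrary, this proves (6).

The lower bound takes four steps. Fix $w\in\mathcal W_n(\Gamma_n)$.

*Step 1: A consequence of small variance.* Let $\Lambda$ be admissible with $\Lambda(\infty)=1$, and put $W_\Lambda(L)=\sum_mw_m\Lambda(m/L)$. Apply (13) with $\alpha=\chi_0$. We have $[\chi_0]_m=1/2+O(m^{-3})$, while $\Lambda^*$ is bounded and vanishes on $(0,1/2]$. With (15), this gives
$$\Big|\sum_{l\ge1}\gamma_lW_\Lambda(lY)\Big|\le C\Big(\frac{V+1}Y\Big)^{1/2}.$$
Since $\sum_{l\ge1}\gamma_l\ne0$, it follows that for every $Y\ge1$,
$$1\le C\Big(\frac{V+1}Y\Big)^{1/2}+C\sum_{l\ge1}|\gamma_l|\,|1-W_\Lambda(lY)|. \tag{18}$$

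*Step 2: Test functions for the bias.* Fix a smooth $\chi\ge0$ supported in $(1,2)$ with integral one. For a location $z_0$ and scale $R\ge1$ such that $(z_0+1/R,z_0+2/R)\subset\mathcal Z_n$, define
$$\psi(z)=\frac{(-1)^k}{f(z)}\frac{d^k}{dz^k}\left\{\frac{R\chi(R(z-z_0))}{G(z)}\right\}.$$
Then $\|\psi\|\le CR^{k+1/2}$. Integration by parts gives $\langle\psi,g\rangle=1$ and, by (10),
$$\langle\psi,P_mg\rangle=\frac Rm\sum_j\chi\big(R(j/m-z_0)\big)\big\{1+\kappa_{\min(j,m-j)}+O(1/m)\big\}. \tag{19}$$
Because the weights sum to one, every convex combination $\bar\psi$ of such functions satisfies
$$\Big|1-\sum_mw_m\langle\bar\psi,P_mg\rangle\Big|\le B\|\bar\psi\|. \tag{20}$$

*Step 3: Fractions with prime denominators.* Set
$$H=\big\lfloor\min\{n^{1/(6k+3)}/4,\ \Gamma_n\log^2n\}\big\rfloor,\qquad Y=(nH^{1-2k})^{1/(2k+2)}.$$
Then $H\to\infty$ and $Y\ge H^2$. Let $L\ge Y$. For each prime $h\in(H,2H]$ and $1\le a<h$, let $\psi_{a,h}$ have $z_0=a/h$ and $R=hL$. By Assumption 2.2, the supports lie in $[1/(4H),1-1/(4H)]\subset\mathcal Z_n$. They are disjoint for large $n$, since the fractions are at least $1/(4H^2)$ apart.

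Define
$$R_m(a,h)=\frac{hL}m\sum_j\chi\Big(\frac{L(jh-am)}m\Big)\ge0.$$
Since $jh-am$ is an integer, $R_m(a,h)=0$ for $m\le L/2$. For $m>L/2$, each knot contributing to (19) has $\min(j,m-j)\ge m/(4H)\ge c\sqrt m$. Hence
$$\langle\psi_{a,h},P_mg\rangle=R_m(a,h)\{1+O(1/m)\}.$$

Let $\Lambda(x)=x^{-1}\sum_{t\ge1}\chi(t/x)$. By Poisson summation, $\Lambda$ is admissible with $\Lambda(\infty)=1$. If $h\nmid m$, then as $(a,j)$ varies, $jh-am$ runs once through the integers not divisible by $h$. If $h\mid m$, it runs through the multiples of $h$ for each $a$. Therefore
$$\frac1{h-1}\sum_{a=1}^{h-1}R_m(a,h)=\begin{cases}\dfrac{h\Lambda(m/L)-\Lambda(m/(hL))}{h-1},&h\nmid m,\\[2mm] \Lambda(m/(hL)),&h\mid m.\end{cases} \tag{21}$$

Let $\bar\psi$ be the average of $\psi_{a,h}$, first over $a$ and then over $h$. By Chebyshev's bound there are at least $cH/\log H$ primes in $(H,2H]$. At most $\log n/\log H$ of them divide a given $m\le n$. Thus (21) and the disjointness of the supports give, uniformly in $m$ and $L$,
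$$\langle\bar\psi,P_mg\rangle=\Lambda(m/L)+O\Big(\frac{\log n}H\Big),\qquad \|\bar\psi\|^2\le C(HL)^{2k+1}\frac{\log n}{H^2}.$$
Insert (20) with $L=lY$ into (18). Since $(HY)^{2k+1}/H^2=n/Y$ and $\sum_l|\gamma_l|l^{k+1/2}<\infty$,
$$1\le C\Big(\frac{(nI_n+1)\log n}Y\Big)^{1/2}+C\,\frac{\log n}H\sum_m|w_m|. \tag{22}$$

If $H=\lfloor\Gamma_n\log^2n\rfloor$, the last term tends to zero. Otherwise $Y\asymp H^2$, and Lemma 1 gives
$$\sum_m|w_m|\le CA\log n\le C(nI_n+1)^{1/2}\log n.$$
In either case (22) implies $nI_n+1\ge cY/\log^4n$. By the definition of $H$,
$$nI_n+1\ge\frac c{\log^6n}\max\Big\{n^{2/(6k+3)},\ (n\Gamma_n^{1-2k})^{1/(2k+2)}\Big\}. \tag{23}$$

*Step 4: The boundary.* Now take
$$Y=\frac{\min(n^{1/(2k+2)},\delta_n^{-1})}{\log^2n},\qquad \Lambda(x)=\frac1x\sum_{t\ge1}(1+\kappa_t)\chi(t/x).$$
Then $Y\to\infty$. The exponential decay of $\kappa_t$ shows that $\Lambda$ is again admissible with $\Lambda(\infty)=1$.

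For $L=lY$ with $l\le\log^2n$, the test function with $z_0=0$ and $R=L$ is supported in $[\delta_n,1/2]$. By (19) and (20),
$$|1-W_\Lambda(L)|\le CBL^{k+1/2}+C\sum_{m>L/2}\frac{|w_m|}m\le CBL^{k+1/2}+\frac{CA}L.$$
For $l>\log^2n$, use $|W_\Lambda(L)|\le Cn$. These terms contribute $o(1)$ to (18). Since $Y^{2k+1}\le n/Y$, (18) and Lemma 1 give $nI_n+1\ge cY$.

Together with (23), this shows that $nI_n\ge cD_n/\log^6n$ uniformly in $w$ for large $n$. The right side diverges, so Theorem 1 gives (7). ∎

**Proof of Theorem 4.** The first bound is (4) with $\delta_n$ replaced by $1$ and $\nu$ large.

For the second, let $w\ge0$, set $L=n^{1/(2k+2)}$, and put $\bar w=\sum_{m>L/2}w_m$. Fix a fraction $a/h\in(0,1)$ with $G(a/h)\ne0$. For large $n$, the test function of Step 2 with $z_0=a/h$ and $R=hL$ is well defined. By (19), $\langle\psi,P_mg\rangle$ is zero for $m\le L/2$ and bounded for all other $m$. Hence (20) gives
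$$1\le CBL^{k+1/2}+C\bar w.$$

Now take at least $cL$ disjoint translates $v_i$ of a smooth bump of width $C_0/L$, normalized in $L^2(f)$. Approximating $v_i$ by $\sum_jv_i(j/m)N_{mj}$ gives $\|v_i-P_mv_i\|\le CL/(C_0m)$ for $m>L/2$. For a large constant $C_0$, it follows that $\langle v_i,P_mv_i\rangle\ge1/2$ for these $m$. The same inner product is nonnegative for every $m$. Bessel's inequality then gives
$$V\ge\sum_i\langle v_i,Tv_i\rangle^2\ge cL\bar w^2.$$
Combining the two displays and using $L^{2k+1}=n/L$, we obtain $nI_n\ge cL$. Theorem 1 completes the proof. ∎

## REFERENCES

Agarwal, G.G. & W.J. Studden (1980) Asymptotic integrated mean square error using least squares and bias minimizing splines. *Annals of Statistics* 8, 1307–1325.

Arlot, S. & R. Genuer (2014) Analysis of purely random forests bias. arXiv:1407.3939.

Barrow, D.L. & P.W. Smith (1978) Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. *Quarterly of Applied Mathematics* 36, 293–304.

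Belloni, A., V. Chernozhukov, D. Chetverikov, & K. Kato (2015) Some new asymptotic theory for least squares series: Pointwise and uniform results. *Journal of Econometrics* 186, 345–366.

Cohen, A., M.A. Davenport, & D. Leviatan (2013) On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics* 13, 819–834.

Cui, B. & Y. Yang (2026) Non-nested least-squares model averaging: Oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

Davenport, H. (1937) On some infinite series involving arithmetical functions. *Quarterly Journal of Mathematics* 8, 8–13.

Demko, S., W.F. Moss, & P.W. Smith (1984) Decay rates for inverses of band matrices. *Mathematics of Computation* 43, 491–499.

Hansen, B.E. (2015) The integrated mean squared error of series regression and a Rosenthal Hilbert-space inequality. *Econometric Theory* 31, 337–361.

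Hansen, B.E. (n.d.) The asymptotic IMSE of averaging series regression. Preliminary manuscript, University of Wisconsin.

Lyness, J.N. (1970) The calculation of Fourier coefficients by the Möbius inversion of the Poisson summation formula, Part I. *Mathematics of Computation* 24, 101–135.

Mourtada, J., S. Gaïffas, & E. Scornet (2020) Minimax optimal rates for Mondrian trees and forests. *Annals of Statistics* 48, 2253–2276.

Peng, J. & Y. Yang (2022) On improvability of model selection by model averaging. *Journal of Econometrics* 229, 246–262.

Schucany, W.R. & J.P. Sommers (1977) Improvement of kernel type density estimators. *Journal of the American Statistical Association* 72, 420–423.

Scott, D.W. (1985) Averaged shifted histograms: Effective nonparametric density estimators in several dimensions. *Annals of Statistics* 13, 1024–1040.

Tropp, J.A. (2012) User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

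Zhou, S., X. Shen, & D.A. Wolfe (1998) Local asymptotics for regression splines and confidence regions. *Annals of Statistics* 26, 1760–1782.
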